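# Geometry-Aware Acceleration under Bregman Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman smoothness bounds the variation of an operator, measured in a local norm, by the square root of a Bregman divergence. Mirror-prox solves such problems at the rate $1/T$. For convex minimization, the condition lies between Lipschitz smoothness, which allows acceleration, and relative smoothness, which does not. We determine its optimal rate. If the norm is the same at every point, the rate is $\Theta(T^{-3/2})$, and our method attains it for every divergence generating function. If the local norms differ by a factor of at most $\kappa$, the rate is $\min\{\kappa T^{-3/2},T^{-1}\}$ up to logarithmic factors. In particular, mirror-prox is nearly optimal for unrestricted local norms. The lower bounds hold for randomized methods that know the geometry completely. We also give a universal step-size that adapts to the type of smoothness and to noise.

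## 1 Introduction

Many problems in machine learning have gradients that vary rapidly near the boundary of the domain. To handle them, Antonakopoulos et al. (2019) replaced Lipschitz continuity of an operator $F$ by the condition
$$\|F(y)-F(x)\|_{y,*}\le L\sqrt{2\mathcal D_R(y,x)},\tag{1.1}$$
where $\mathcal D_R$ is a Bregman divergence and $\|\cdot\|_y$ is a norm that may depend on $y$. They showed that mirror-prox (MP) converges at the rate $\mathcal O(1/T)$ under (1.1). Babanezhad and Lacoste-Julien (2020) call the condition *Bregman smoothness* and study MP with a step-size that does not use $L$.

For variational inequalities, $1/T$ is optimal even in Euclidean space (Ouyang and Xu, 2021). However, the deterministic guarantees of Babanezhad and Lacoste-Julien concern convex minimization, where $F=\nabla f$. They are of order $1/T$ under both Lipschitz smoothness and Bregman smoothness. The first of these rates is known to improve to $1/T^2$. We ask whether the second can be improved, and by how much.

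The answer depends on the local norm, although the rate of MP does not. Our contributions are as follows:

- We give a method with error $\mathcal O(L\,\mathcal D_R(x^*,x_0)/T^{3/2})$ when the norm in (1.1) is fixed. It needs no property of $R$ beyond strong convexity. Its prox term penalizes the movement of both the iterate and the running average.
- We prove a matching $\Omega(T^{-3/2})$ lower bound, with a separable $R$ in dimension $\mathcal O(T^3)$.
- For local norms that differ by a factor of at most $\kappa$, we show that the optimal rate is $\min\{\kappa T^{-3/2},T^{-1}\}$ up to a factor $\log^3T$. Hence Bregman smoothness in its full generality allows no polynomial acceleration.
- We equip the method with a geometry-aware step-size. Up to logarithms, one algorithm then has the rates $T^{-2}$, $T^{-3/2}$, $T^{-1}$ and $T^{-1/2}$ in the respective settings, and tolerates noise.

**Related Work.** Condition (1.1) implies relative smoothness (Bauschke et al., 2017; Lu et al., 2018). For that larger class, Dragomir et al. (2022) prove an $\Omega(1/T)$ bound with a function $R$ that is built together with the objective. Aguirre and Ostrovskii (2026) prove such a bound for the entropy. Neither result addresses the smaller class (1.1), and our upper bound shows that their conclusion fails there for a fixed norm. Like Aguirre and Ostrovskii, we follow Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015) in smoothing a maximum of shifted affine functions. We hide it by a zero-chain argument (Carmon et al., 2020).

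Existing accelerated Bregman methods need extra structure. Hanzely et al. (2021) and Gutman and Peña (2018) assume triangle scaling inequalities. When $\mathcal D_R$ is jointly convex, the latter framework and our Lemma A.1 already give the exponent $3/2$, but this argument does not extend to general $R$. Scieur (2026) and Yamashita et al. (2026) obtain $\mathcal O(1/T^2)$ rates when certain geometric quantities stay bounded along the run. Our bounds involve no such quantities. The outer structure of our method is that of Auslender and Teboulle (2006), and the added prox term resembles the Hessian-driven damping of Alvarez et al. (2002), applied to $R$ instead of $f$.

Step-sizes based on the movement of the iterates appear in Bach and Levy (2019), and in Bregman form in Babanezhad and Lacoste-Julien (2020) and Antonakopoulos and Mertikopoulos (2021). Accelerated universal methods for Lipschitz smooth or bounded gradients include those of Kavis et al. (2019) and Ene et al. (2021).

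## 2 Background

### 2.1 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be closed and convex. Unless stated otherwise, $f$ and $R$ are convex and continuously differentiable on $\mathcal X$. We write
$$\mathcal D_R(y,x)=R(y)-R(x)-\langle\nabla R(x),y-x\rangle,$$
and define $\mathcal D_f$ in the same way.

**Local Norm.** A local norm is a continuous family of norms $\|\cdot\|_x$, $x\in\mathcal X$, on $\operatorname{span}(\mathcal X-\mathcal X)$, with dual norms $\|\cdot\|_{x,*}$. We call $\mathcal X$, $R$ and the local norm a *geometry* if
$$\mathcal D_R(y,x)\ge\tfrac12\|y-x\|_x^2\qquad\text{for all }x,y\in\mathcal X.\tag{2.1}$$

**Definition 2.1.** A geometry has *distortion* at most $\kappa\in[1,\infty]$ if $\|h\|_x\le\kappa\|h\|_y$ for all $x,y\in\mathcal X$ and all $h\neq 0$.

A fixed norm has $\kappa=1$, and $\kappa=\infty$ is no restriction. The distortion does not restrict how the curvature of $R$ varies. We use the following assumptions:

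- **(A)** $\mathcal D_R(y,x)\le D^2$ for all $x,y\in\mathcal X$.
- **(B)** $\nabla f$ is $L$-Bregman smooth, that is, $F=\nabla f$ satisfies (1.1) for all $x,y\in\mathcal X$.

Even for a fixed norm, (B) is weaker than Lipschitz smoothness. For example, take the simplex with the entropy and the $\ell_1$ norm, and let $f(x)=\frac23\sum_ix_i^{3/2}$. Then $\|\nabla f(y)-\nabla f(x)\|_\infty^2\le\sum_i(\sqrt{y_i}-\sqrt{x_i})^2\le\mathcal D_R(y,x)$, but $\nabla f$ is not Lipschitz.

### 2.2 Oracle Model

A method knows the geometry and $L$, may be randomized, and may perform any computation with $R$. It queries $(f(x),\nabla f(x))$ at $T$ points of $\mathcal X$ and returns $\hat x\in\mathcal X$. We study
$$\mathcal E_T(\kappa)=\sup_{\text{geometry}}\ \inf_{\text{method}}\ \sup_f\ \mathbb E\big[f(\hat x)-\min_{\mathcal X}f\big].$$
The geometry ranges over those of any dimension that satisfy (A) and have distortion at most $\kappa$. The objective ranges over the convex functions that satisfy (B).

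## 3 Geometry-Aware Acceleration

Let $0=A_0<A_1<\cdots$ be weights, and put $a_t=A_t-A_{t-1}$ and $\theta_t=a_t/A_t$.

> **Algorithm 1.** Choose $x_0=y_0\in\mathcal X$. For $t=1,\dots,T$, define
> $$\mu_t(z)=(1-\theta_t)x_{t-1}+\theta_tz,\qquad B_t(z)=\mathcal D_R(z,y_{t-1})+\theta_t^{-1}\mathcal D_R(\mu_t(z),x_{t-1}),$$
> and compute
> $$z_t=\arg\min_{z\in\mathcal X}B_t(z),\qquad q_t=\mu_t(z_t),\qquad g_t=\nabla f(q_t),$$
> $$y_t=\arg\min_{z\in\mathcal X}\{\eta_ta_t\langle g_t,z\rangle+B_t(z)\},\qquad x_t=\mu_t(y_t).$$
> **Output:** $x_T$.

The minimizers exist and are unique by (2.1). Each iteration uses one gradient. The subproblems are not ordinary prox steps, since they contain two copies of $R$, but their objectives are separable whenever $R$ is.

Without the second term of $B_t$, this is the usual accelerated Bregman method. That method controls the divergence between the iterates, whereas (B) involves the divergence between their averages. The second term controls the latter, and costs only one more divergence in the potential.

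**Lemma 3.1.** *Fix $u\in\mathcal X$. Let $b_t=B_t(y_t)$ and $V_t=\mathcal D_R(u,y_t)+\mathcal D_R(u,x_t)$. For an arbitrary vector $g_t$,*
$$\eta_ta_t\langle g_t,y_t-u\rangle\le V_{t-1}-V_t-b_t,\tag{3.1}$$
$$\mathcal D_R(y_t,z_t)+\theta_t^{-1}\mathcal D_R(x_t,q_t)\le b_t.\tag{3.2}$$

By (3.2), the distance between $x_t$ and $q_t$ is of order $\theta_t\sqrt{b_t}$, and their divergence is at most $\theta_tb_t$. Condition (B) multiplies the distance by the square root of the divergence, which produces the exponent $3/2$.

**Theorem 3.2.** *Assume (B), and let the distortion be at most $\kappa$. For every $u\in\mathcal X$, the following hold.*

1. *If $\kappa<\infty$, $A_t=t^{3/2}$ and $\eta_t=\sqrt{2/3}/(\kappa L)$, then*
$$f(x_T)-f(u)\le\frac{\sqrt6\,\kappa L\,\mathcal D_R(u,x_0)}{T^{3/2}}.$$
2. *If $A_t=t$ and $\eta_t=1/L$, then $f(x_T)-f(u)\le2L\,\mathcal D_R(u,x_0)/T$.*

Both proofs are in Appendix A. They do not use (A). They differentiate $R$ only on the convex hull of the iterates, so they also cover the entropy on the simplex when $x_0$ is in the relative interior.

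## 4 Lower Bound for a Fixed Norm

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $T\ge1$ and $L,D>0$, there is a geometry of dimension $\mathcal O(T^3)$, with a fixed Euclidean norm and satisfying (A), in which every method has*
$$\mathbb E f(\hat x)-\min_{\mathcal X}f\ge c\,LD^2/T^{3/2}$$
*for some convex $f$ satisfying (B).*

Both of our lower bounds use a smoothed maximum in which each piece has its own smoothing scale. For $m\ge2$, $\ell\in\mathbb R^n$ and $s\in(0,\infty)^n$, let
$$\Phi_m(\ell,s)=\max_{p\ge0,\ \sum_kp_k=1}\ \sum_{k=1}^n\Big(p_k\ell_k-\frac m{m+1}s_kp_k^{1+1/m}\Big).\tag{4.1}$$
This function is jointly convex in $(\ell,s)$, so we may let the scales $s_k$ be affine functions of the query. In Theorem 4.1 the scale is small only near the boundary of $\mathcal X$, where a logarithmic term in $R$ provides the necessary curvature. The proof is in Appendix B.

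## 5 Lower Bound for Local Norms

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For all $T\ge1$, $L,D>0$ and $\kappa\in[1,\infty]$, there is a geometry with distortion at most $\kappa$, satisfying (A), in which every method has*
$$\mathbb E f(\hat x)-\min_{\mathcal X}f\ge\frac{c\,LD^2}{\log^3(T+1)}\min\Big\{\frac\kappa{T^{3/2}},\frac1T\Big\}$$
*for some convex $f$ satisfying (B).*

The difficulty is that (2.1) must hold for distant $y$ as well, which usually forces the local norm to be much smaller than the Hessian norm of $R$. We let $\mathcal X$ be the set of flows on a tree and $R$ be a shifted entropy. Suppose that the flow along a path decreases slowly to zero. Sending more flow through the end of the path then changes many earlier coordinates, which makes the divergence large. The local norm can therefore be large at such points, and we make the objective sharply curved only there. The proof is in Appendix C.

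Together, the three theorems answer our question.

**Corollary 5.2.** *We have $\mathcal E_T(1)=\Theta(LD^2/T^{3/2})$. For all $\kappa\in[1,\infty]$,*
$$\frac{c}{\log^3(T+1)}\le\frac{\mathcal E_T(\kappa)}{LD^2\min\{\kappa T^{-3/2},T^{-1}\}}\le\sqrt6.$$

Thus the benefit of acceleration disappears, up to logarithms, when $\kappa$ reaches $\sqrt T$.

## 6 Universal Step-Size and Stochastic Gradients

We now take $a_t=t$ and use the step-size of Babanezhad and Lacoste-Julien (2020), with $b_t$ as the measure of movement. For any $G_0>0$, let
$$\eta_t=\frac D{\sqrt{G_0^2+\sum_{i<t}Z_i^2}},\qquad Z_t^2=\frac{b_t}{4\eta_t^2}.\tag{6.1}$$
In this section, $R$ is $1$-strongly convex with respect to a fixed norm $\|\cdot\|$. We make the following assumptions:

- **(C)** $f=f_2+f_{3/2}+f_1+f_0$ with convex summands, where
  - $\nabla f_2$ is $L_2$-Lipschitz;
  - $\nabla f_{3/2}$ is $L_{3/2}$-Bregman smooth for the fixed norm;
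  - $\nabla f_1$ is $L_1$-Bregman smooth for some local norm satisfying (2.1);
  - $f_0$ has a selection of subgradients $\nabla f_0$ with $\|\nabla f_0\|_*\le G$.
- **(D)** The oracle returns $g_t=\nabla f(q_t)+\zeta_t$. Conditionally on the past, $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|_*^2\le\sigma^2$.

The algorithm knows neither the decomposition nor its constants, and it does not know $\sigma$.

**Theorem 6.1.** *Assume (A), (C) and (D). Algorithm 1 with $a_t=t$ and step-size (6.1) satisfies*
$$\mathbb Ef(x_T)-\min_{\mathcal X}f\le\tilde{\mathcal O}\Big(\frac{G_0D+L_2D^2}{T^2}+\frac{L_{3/2}D^2}{T^{3/2}}+\frac{L_1D^2}T+\frac{(G+\sigma)D}{\sqrt T}\Big).$$

Appendix D contains the proof and the explicit bound (D.1), including its logarithmic factors.

## 7 Conclusion

For convex minimization, Bregman smoothness has optimal rate $T^{-3/2}$ with a fixed norm and essentially $T^{-1}$ with arbitrary local norms. The distortion of the norm governs the transition. These rates are worst cases over geometries, and a particular geometry may allow more. We leave open the logarithmic gap in Theorem 5.1, whether that theorem holds in polynomial dimension (our construction has dimension $e^{\mathcal O(T\log T)}$), and whether ordinary prox steps suffice for Theorem 3.2.

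## A Convergence of Algorithm 1

*Proof of Lemma 3.1.* Optimality of $y_t$ gives $\eta_ta_t\langle g_t,y_t-u\rangle\le\langle\nabla B_t(y_t),u-y_t\rangle$, where
$$\nabla B_t(y_t)=[\nabla R(y_t)-\nabla R(y_{t-1})]+[\nabla R(x_t)-\nabla R(x_{t-1})].$$
By the three-point identity, the first bracket contributes
$$\mathcal D_R(u,y_{t-1})-\mathcal D_R(u,y_t)-\mathcal D_R(y_t,y_{t-1}).$$
For the second bracket, write $u-y_t=(u-x_t)-(\theta_t^{-1}-1)(x_t-x_{t-1})$. Its contribution is
$$\mathcal D_R(u,x_{t-1})-\mathcal D_R(u,x_t)-\mathcal D_R(x_t,x_{t-1})-(\theta_t^{-1}-1)\big[\mathcal D_R(x_t,x_{t-1})+\mathcal D_R(x_{t-1},x_t)\big].$$
Adding the two contributions and dropping the nonpositive multiple of $\mathcal D_R(x_{t-1},x_t)$ proves (3.1).

Next, $B_t(z_t)\ge0$, and $\langle\nabla B_t(z_t),y_t-z_t\rangle\ge0$ by optimality of $z_t$. Hence $b_t\ge\mathcal D_{B_t}(y_t,z_t)$, which equals the left side of (3.2). ∎

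**Lemma A.1.** *Assume (B), and let the distortion be at most $\kappa$. For all $x,q,z\in\mathcal X$,*
$$\mathcal D_f(x,q)\le L\,\mathcal D_R(x,q)\qquad\text{and, if }\kappa<\infty,\qquad\mathcal D_f(x,q)\le\tfrac23\kappa L\|x-q\|_z\sqrt{2\mathcal D_R(x,q)}.$$

*Proof.* By (B) and (2.1),
$$\langle\nabla f(x)-\nabla f(q),x-q\rangle\le2L\sqrt{\mathcal D_R(x,q)\mathcal D_R(q,x)}\le L\langle\nabla R(x)-\nabla R(q),x-q\rangle.$$
So $LR-f$ is convex, which is the first claim.

For the second, let $q^s=q+s(x-q)$. Convexity gives $\mathcal D_R(q^s,q)\le s\,\mathcal D_R(x,q)$. Therefore
$$\mathcal D_f(x,q)=\int_0^1\langle\nabla f(q^s)-\nabla f(q),x-q\rangle\,ds\le\kappa L\|x-q\|_z\int_0^1\sqrt{2s\,\mathcal D_R(x,q)}\,ds.\qquad∎$$

We have $x_t-q_t=\theta_t(y_t-z_t)$, so $\|x_t-q_t\|_{z_t}\le\theta_t\sqrt{2\mathcal D_R(y_t,z_t)}$. Lemma A.1 with $z=z_t$, inequality (3.2) and $2\sqrt{ab}\le a+b$ now give
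$$\mathcal D_f(x_t,q_t)\le L\theta_tb_t,\qquad\mathcal D_f(x_t,q_t)\le\tfrac23\kappa L\theta_t^{3/2}b_t.\tag{A.1}$$

**Lemma A.2.** *Let $\Delta_t=f(x_t)-f(u)$ and $\zeta_t=g_t-\nabla f(q_t)$. Then*
$$A_t\Delta_t-A_{t-1}\Delta_{t-1}\le\eta_t^{-1}(V_{t-1}-V_t-b_t)+A_t\mathcal D_f(x_t,q_t)+a_t\langle\zeta_t,u-y_t\rangle.$$

*Proof.* Apply the gradient inequality at $q_t$ to the points $x_{t-1}$ and $u$. Since $A_tq_t=A_{t-1}x_{t-1}+a_tz_t$, we get
$$A_tf(q_t)\le A_{t-1}f(x_{t-1})+a_tf(u)+a_t\langle\nabla f(q_t),z_t-u\rangle.$$
By the definition of $\mathcal D_f$,
$$A_tf(x_t)=A_tf(q_t)+a_t\langle\nabla f(q_t),y_t-z_t\rangle+A_t\mathcal D_f(x_t,q_t).$$
Combine these two relations and apply (3.1). ∎

*Proof of Theorem 3.2.* In the first case $\theta_t\le3/(2t)$, so (A.1) gives $A_t\mathcal D_f(x_t,q_t)\le\sqrt{3/2}\,\kappa Lb_t=b_t/\eta_t$. In the second case $A_t\theta_t=1$, and the first bound in (A.1) again gives $A_t\mathcal D_f(x_t,q_t)\le b_t/\eta_t$. In both cases $\zeta_t=0$ and the step-size is a constant $\eta$. Summing Lemma A.2 yields $A_T\Delta_T\le V_0/\eta=2\mathcal D_R(u,x_0)/\eta$. ∎

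## B Lower Bound for a Fixed Norm

This appendix and the next use the lemmas of Appendix E. Multiplying $f$ and $R$ by $\lambda$ and the norms by $\sqrt\lambda$ preserves $L$ and $\kappa$, and multiplies both $D^2$ and the error by $\lambda$. So it suffices to treat one value of $D$.

*Proof of Theorem 4.1.* Let $n=6(T+2)$ and $N=2n^2$. Define
$$\mathcal X=\Big\{x\in\mathbb R_+^{n\times N}:\sum_jx_{kj}\le1\text{ for all }k\Big\},\qquad\|h\|^2=\frac{\|h\|_2^2}n,$$
$$R(x)=\frac12\|x\|^2-\frac1{n^2}\sum_{k,j}\log(1+nx_{kj}).$$
Then (2.1) holds. The quadratic part of $R$ has divergence at most $1$. Each partial derivative of the logarithmic part lies in $[-1/n,0]$, so its divergence is at most $\|y-x\|_1/n\le2$. Thus (A) holds with $D^2=3$.

For $\pi\in\{1,\dots,N\}^n$, let $x^\pi=(x_{k,\pi_k})_{k\le n}$. For $w\in[0,1]^n$, put
$$\ell_k(w)=-w_k-\frac{3k}n,\qquad s_k(w)=w_k+\frac1n,\qquad\psi(w)=\Phi_2(\ell(w),s(w)).$$
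The objectives are the convex functions $f_\pi(x)=\varepsilon\psi(x^\pi)$, where $\varepsilon=L/(16n^{3/2})$.

**Smoothness.** Let $w=x^\pi$, $w'=y^\pi$ and $\bar s_k=\max\{s_k(w),s_k(w')\}$. The second derivative of $\xi\mapsto-\log(1+n\xi)$ is $(\xi+1/n)^{-2}$. Hence
$$2\mathcal D_R(y,x)\ge\frac1{n^2}\sum_k\frac{(w_k'-w_k)^2}{\bar s_k^2}.$$
Let $p,p'$ be the maximizers in (4.1) at $w,w'$. Lemma E.2(a), with $e_k=2|w_k'-w_k|$, gives $\|p'-p\|_1\le8n\sqrt{2\mathcal D_R(y,x)}$. By Lemma E.1, $\partial_k\psi=-p_k-\frac23p_k^{3/2}$, which is a $2$-Lipschitz function of $p_k$. The dual norm is $\sqrt n\,\|\cdot\|_2$, so
$$\|\nabla f_\pi(y)-\nabla f_\pi(x)\|_*\le2\varepsilon\sqrt n\,\|p'-p\|_1\le L\sqrt{2\mathcal D_R(y,x)}.$$

**Error.** If $w_k\le1/n$, then for all $j>k$,
$$\ell_k-s_k\ge-3(k+1)/n\ge\ell_j.$$
So Lemma E.3 applies with $\delta_0=1/n$. For uniform $\pi$, with probability at least $1/2$ we have $\hat x^\pi_{T+1}\le1/n$. On this event,
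$$\psi(\hat x^\pi)\ge\ell_{T+1}-s_{T+1}\ge-3(T+2)/n=-\tfrac12.$$
Some $x\in\mathcal X$ has $x^\pi=(1,\dots,1)$, and there $\psi\le-1$. Hence the expected error, averaged over $\pi$, is at least $\varepsilon/4$. Since $n\le18T$, the theorem follows. ∎

## C Lower Bound for Local Norms

Set
$$n=T+1,\qquad H=\sum_{j=1}^n\frac1j,\qquad\delta=\frac1{n+1},\qquad\delta_0=\frac\delta{6H},\qquad N=\lceil2n/\delta_0\rceil.$$

### C.1 The Domain and the Objectives

The coordinates are indexed by the non-root nodes of the $N$-ary tree of depth $n$. With the convention $x_{\rm root}=1$, let
$$\mathcal X=\Big\{x\ge0:\sum_{v'\text{ child of }v}x_{v'}\le x_v\text{ for all internal }v\Big\},\qquad R(x)=\frac1n\sum_{v\ne\rm root}(x_v+\delta)\log(x_v+\delta).$$
Each level has mass at most $1$, so $\|y-x\|_1\le2n$ on $\mathcal X$. Each partial derivative of $R$ ranges over an interval of length $\log(n+2)/n$. Thus (A) holds with $D^2=2\log(n+2)$.

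For $\pi\in\{1,\dots,N\}^n$, let $x^\pi_k$ be the coordinate of $x$ at the node $(\pi_1,\dots,\pi_k)$. Then $w=x^\pi$ is *monotone*, meaning that $1=:w_0\ge w_1\ge\dots\ge w_n\ge0$. For $w=x^\pi$ and $w'=y^\pi$, the second derivatives of $R$ give
$$Q(w',w):=\sum_{i=1}^n\frac{(w_i'-w_i)^2}{\delta+\max\{w_i,w_i'\}}\le2n\,\mathcal D_R(y,x).\tag{C.1}$$

For $1\le k\le n$, define the affine functions
$$s_k(w)=w_k+\sum_{i=0}^{k-1}\frac{w_i-w_{i+1}}{k-i+1}=\frac1{k+1}+\sum_{i=1}^k\frac{w_i}{(k-i+1)(k-i+2)},$$
$$o_k(w)=\sum_{i=1}^k\frac{1-w_i}{k-i+1},\qquad\ell_k(w)=-4Hw_k-2o_k(w).$$
For monotone $w$, the first expression for $s_k$ shows that $w_i\le(k-i+1)s_k$ for $0\le i\le k$. Taking $i=0$, we obtain
$$\delta\le\frac1{k+1}\le s_k\le1.\tag{C.2}$$
Shifting the index in $o_{k+1}$ gives, for $k<n$,
$$o_{k+1}-o_k=\sum_{i=0}^k\frac{w_i-w_{i+1}}{k-i+1}\ge s_k-w_k\ge0.\tag{C.3}$$

Let $m=1+\lceil\log_2n\rceil$ and $\psi(w)=\Phi_m(\ell(w),s(w))$. The objectives are the convex functions $f_\pi(x)=\varepsilon\psi(x^\pi)$, with $\varepsilon$ chosen below.

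### C.2 The Local Norm

For $\xi\in\mathbb R^n$, let
$$\nu_k(\xi)=4H|\xi_k|+3\sum_{i=1}^k\frac{|\xi_i|}{k-i+1}.$$
If $\dot\ell_k$ and $\dot s_k$ denote the linear parts of $\ell_k$ and $s_k$, then
$$|\dot\ell_k(\xi)|+|\dot s_k(\xi)|\le\nu_k(\xi).\tag{C.4}$$

**Lemma C.1.** *For monotone $w,w'$ and every $k$, we have $\nu_k(w'-w)\le40H\sqrt{s_k(w)\,Q(w',w)}$.*

*Proof.* Write $s=s_k(w)$ and $Q=Q(w',w)$. For $1\le j\le k$, let $\omega_j=w_{k-j+1}$ and $\omega_j'=w_{k-j+1}'$. Both sequences are nondecreasing, and $\omega_j\le js$. Call $j$ *light* if $\omega_j'\le4js$, and *heavy* otherwise.

For light $j$, the corresponding denominator in $Q$ is at most $5js$. Hence
$$\sum_{j\text{ light}}\frac{(\omega_j'-\omega_j)^2}j\le5sQ,$$
and the Cauchy–Schwarz inequality gives
$$\sum_{j\text{ light}}\frac{|\omega_j'-\omega_j|}j\le\sqrt{5HsQ}.$$

Now let $j$ be heavy, and put $a=\omega_j'>4js$. Consider the integers $i$ with $j\le i\le a/(2s)$. There are at least $a/(4s)$ of them. All are at most $k$, because $a/(2s)\le(k+1)/2$ by (C.2). Each of them satisfies
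$$\omega_i'\ge a,\qquad\omega_i\le is\le a/2,\qquad\delta\le s\le a/4.$$
So its term in $Q$ is at least $(\omega_i'/2)^2/(5\omega_i'/4)\ge a/5$. It follows that $Q\ge a^2/(20s)$, and therefore $|\omega_j'-\omega_j|\le a\le\sqrt{20sQ}$.

Whether $j=1$ is light or heavy, we have $|w_k'-w_k|\le\sqrt{20sQ}$. Altogether,
$$\nu_k(w'-w)\le\big(4\sqrt{20}\,H+3\sqrt{5H}+3\sqrt{20}\,H\big)\sqrt{sQ}\le40H\sqrt{sQ}.\qquad∎$$

With $\Lambda=40H\sqrt n$, define
$$\|h\|_x=\frac1\Lambda\max_{\pi,k}\frac{\nu_k(h^\pi)}{\sqrt{\max\{s_k(x^\pi),\kappa^{-2}\}}}.$$
This is a continuous family of norms, and it does not depend on the hidden path. The denominators lie in $[1/\kappa,1]$, so the distortion is at most $\kappa$. Lemma C.1 and (C.1) give (2.1).

### C.3 Proof of Theorem 5.1

**Smoothness.** Let $w=x^\pi$ and $w'=y^\pi$, and use the notation of Lemma E.2 for the corresponding inputs of $\Phi_m$. By (C.4), Lemma C.1 and (C.1),
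$$e_k\le\Lambda\sqrt{\bar s_k}\sqrt{2\mathcal D_R(y,x)}.$$
Since $n^{1/m}\le2$, Lemma E.2(b) gives
$$\sum_k\sqrt{\bar s_k}\,|p_k'-p_k|\le4m\Lambda\sqrt{2\mathcal D_R(y,x)}.$$

Let $r=\max\{1,\sqrt{n+1}/\kappa\}$. By (C.2), $\max\{s_k(w'),\kappa^{-2}\}\le r^2\bar s_k$. Hence $\nu_k(h^\pi)\le r\Lambda\sqrt{\bar s_k}\,\|h\|_y$ for every $h$.

The map $p\mapsto\frac m{m+1}p^{1+1/m}$ is $1$-Lipschitz on $[0,1]$. So Lemma E.1 and (C.4) give
$$|\langle\nabla f_\pi(y)-\nabla f_\pi(x),h\rangle|\le\varepsilon\sum_k|p_k'-p_k|\,\nu_k(h^\pi)\le4\varepsilon mr\Lambda^2\|h\|_y\sqrt{2\mathcal D_R(y,x)}.$$
Thus (B) holds with $\varepsilon=L/(4mr\Lambda^2)$.

**Error.** Suppose that $w$ is monotone and $w_k\le\delta_0$. Then $(4H+2)w_k\le\delta\le s_k$. By (C.3), for all $j>k$,
$$\ell_j\le-2o_{k+1}\le\ell_k+(4H+2)w_k-2s_k\le\ell_k-s_k.$$
So Lemma E.3 applies, and $\hat x_n^\pi\le\delta_0$ with probability at least $1/2$. On this event,
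$$\psi(\hat x^\pi)\ge\ell_n-s_n\ge-4H\delta_0-2H-1\ge-3H,$$
where we used $4H\delta_0\le2/9$ and $H\ge3/2$.

The unit flow along $\pi$ has $x^\pi=(1,\dots,1)$, and there $\psi\le-4H$. Hence the expected error, averaged over $\pi$, is at least
$$\frac{\varepsilon H}2=\frac L{12800\,mrHn}.$$
Finally, each of $m$, $H$ and $D^2$ is $\mathcal O(\log(T+1))$, while $n\le2T$ and $1/r\ge\min\{1,\kappa/\sqrt{3T}\}$. This proves the theorem. ∎

## D Convergence for the Stochastic Setting

*Proof of Theorem 6.1.* Put $K=2(L_2+L_{3/2}\sqrt T+L_1T)$ and $\bar S=(\sigma+2G)T^{3/2}$. We show that
$$\mathbb Ef(x_T)-\min_{\mathcal X}f\le\frac2{T^2}\Big[8DG_0+12KD^2\log\Big(1+\frac{4KD}{G_0}\Big)+8D\bar S\sqrt{\log\Big(1+\frac{2\bar S}{G_0}\Big)}\Big].\tag{D.1}$$
Let $u$ be a minimizer of $f$. Here $A_t=t(t+1)/2$ and $\theta_t=2/(t+1)$.

By (3.2), $\|y_t-z_t\|\le\sqrt{2b_t}$. Hence
$$\mathcal D_{f_2}(x_t,q_t)\le L_2\theta_t^2b_t,\qquad A_t\mathcal D_{f_0}(x_t,q_t)\le2Gt\sqrt{2b_t}.$$
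Applying (A.1) to $f_{3/2}$ and $f_1$, we get
$$A_t\mathcal D_f(x_t,q_t)\le Kb_t+2Gt\sqrt{2b_t}.$$
Also,
$$\langle\zeta_t,u-y_t\rangle\le\langle\zeta_t,u-z_t\rangle+\|\zeta_t\|_*\sqrt{2b_t}.$$
The sum $M=\sum_tt\langle\zeta_t,u-z_t\rangle$ has mean zero, because $z_t$ is determined before $\zeta_t$ is drawn.

Let $\beta_t=1/\eta_t$ and $\rho=\beta_{T+1}/\beta_1\ge1$. Rule (6.1) reads
$$\beta_{t+1}=\beta_t\sqrt{1+b_t/(4D^2)}.$$
By convexity, $b_t\le\mathcal D_R(y_t,y_{t-1})+\mathcal D_R(y_t,x_{t-1})\le2D^2$. The inequalities $\sqrt{1+\xi}\le1+\xi/2$ and $\log(1+\xi)\ge2\xi/3$ on $[0,\frac12]$ therefore give
$$\sum_t\beta_tb_t\ge8DG_0(\rho-1),\qquad\sum_tb_t\le12D^2\log\rho.$$
Since $0\le V_t\le2D^2$ and $\beta_t$ is nondecreasing, $\sum_t\beta_t(V_{t-1}-V_t)\le2DG_0\rho$.

Define $S\ge0$ by $S^2=\sum_tt^2(\|\zeta_t\|_*+2G)^2$. Summing Lemma A.2 and using the Cauchy–Schwarz inequality, we obtain
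$$A_T\Delta_T\le8DG_0+\big[12KD^2\log\rho-3DG_0\rho\big]+\big[5DS\sqrt{\log\rho}-3DG_0\rho\big]+M.$$
Maximizing over $\rho$ bounds the first bracket by $12KD^2\log(1+4KD/G_0)$. Since $\log\rho\le\rho$, the second bracket is positive only if $\sqrt\rho\le2S/G_0$. It is therefore at most $8DS\sqrt{\log(1+2S/G_0)}$.

Finally, $\mathbb ES^2\le\bar S^2$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\big[S\sqrt{\log(1+2S/G_0)}\big]\le\bar S\sqrt{\log(1+2\bar S/G_0)},$$
and (D.1) follows. ∎

## E Auxiliary Lemmas

**Lemma E.1.** *The function $\Phi_m$ is convex and continuously differentiable. The maximizer in (4.1) is*
$$p_k=\alpha_k^m,\qquad\alpha_k=(\ell_k-\tau)_+/s_k\in[0,1],$$
*where $\tau$ is the unique number for which $\sum_kp_k=1$. For every $k$,*
$$\partial_{\ell_k}\Phi_m=p_k,\qquad\partial_{s_k}\Phi_m=-\tfrac m{m+1}p_k^{1+1/m},\qquad\ell_k-s_k\le\Phi_m\le\max_j\ell_j.$$
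*If $\ell_j\le\ell_k-s_k$ for all $j>k$, then $p_j=0$ for all $j>k$, and $p$ and $\Phi_m$ are determined by $(\ell_i,s_i)_{i\le k}$.*

*Proof.* The objective in (4.1) is linear in $(\ell,s)$ and strictly concave in $p$. Convexity, the formula for $p$ and the derivatives follow from this, the KKT conditions and Danskin's theorem. The lower bound comes from taking $p$ to be a vertex, and the upper bound from dropping the penalty.

Since $\alpha_k\le1$, we have $\tau\ge\ell_k-s_k$. So the last hypothesis forces $p_j=0$ for $j>k$, and $\tau$ is then the unique solution of $\sum_{i\le k}p_i=1$. ∎

**Lemma E.2.** *Let $p,p'$ be the maximizers for the inputs $(\ell,s)$ and $(\ell',s')$. Put $e_k=|\ell_k'-\ell_k|+|s_k'-s_k|$ and $\bar s_k=\max\{s_k,s_k'\}$. Then*

*(a) $\|p'-p\|_1\le2m\big(\sum_k(e_k/\bar s_k)^m\big)^{1/m}$;*

*(b) $\sum_k\sqrt{\bar s_k}\,|p_k'-p_k|\le2mn^{1/m}\max_k\big(e_k/\sqrt{\bar s_k}\big)$.*

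*Proof.* Since $\alpha_k,\alpha_k'\in[0,1]$, checking the two possible values of $\bar s_k$ gives
$$|s_k'\alpha_k'-s_k\alpha_k-\bar s_k(\alpha_k'-\alpha_k)|\le|s_k'-s_k|.\tag{E.1}$$

(a) By symmetry, assume $\tau\le\tau'$. Then $s_k'\alpha_k'-s_k\alpha_k\le|\ell_k'-\ell_k|$, so (E.1) gives $\alpha_k'-\alpha_k\le e_k/\bar s_k$. By convexity of $\alpha\mapsto\alpha^m$,
$$\|p'-p\|_1=2\sum_k(p_k'-p_k)_+\le2m\sum_k(\alpha_k')^{m-1}e_k/\bar s_k.$$
Apply Hölder's inequality and $\sum_k(\alpha_k')^m=1$.

(b) Let $W$ be the left side and let $E=\max_ke_k/\sqrt{\bar s_k}$. The optimality conditions are
$$\sum_k(p_k'-p_k)(\ell_k-s_k\alpha_k)\le0,\qquad\sum_k(p_k-p_k')(\ell_k'-s_k'\alpha_k')\le0.$$
Adding them and using (E.1), we get
$$\sum_k\bar s_k(p_k'-p_k)(\alpha_k'-\alpha_k)\le\sum_k|p_k'-p_k|\,e_k\le EW.$$
Let $\lambda_k=m\max\{\alpha_k,\alpha_k'\}^{m-1}$. The mean value theorem gives $(p_k'-p_k)^2\le\lambda_k(p_k'-p_k)(\alpha_k'-\alpha_k)$, and Hölder's inequality gives $\sum_k\lambda_k\le2mn^{1/m}$. By the Cauchy–Schwarz inequality, $W^2\le2mn^{1/m}EW$. ∎

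**Lemma E.3.** *For each $\pi\in\{1,\dots,N\}^n$, let $x^\pi\in[0,1]^n$ list $n$ coordinates of $x\in\mathcal X$. Let $f_\pi(x)=\varepsilon\Phi_m(\ell(x^\pi),s(x^\pi))$, where $\ell_k(w)$ and $s_k(w)$ are affine functions of $w_1,\dots,w_k$. Assume the following.*

1. *The choice of the $k$-th coordinate depends only on $\pi_1,\dots,\pi_k$.*
2. *For fixed $x\in\mathcal X$ and $\pi_1,\dots,\pi_{k-1}$, the sum of $x_k^\pi$ over $\pi_k$ is at most $1$.*
3. *Whenever $x_k^\pi\le\delta_0$, we have $\ell_j\le\ell_k-s_k$ at $x^\pi$ for all $j>k$.*

*If $T<n$, $N\ge2n/\delta_0$ and $\pi$ is uniform, then the output of any method with $T$ queries satisfies $\hat x^\pi_{T+1}\le\delta_0$ with probability at least $1/2$.*

*Proof.* Condition on the random seed of the method, and regard the output as query $T+1$. Say that the $k$-th query $x$ *fails* if $x_k^\pi>\delta_0$.

By Lemma E.1, the answer to a $k$-th query that does not fail is determined by that query and $\pi_1,\dots,\pi_k$. By induction, the event that the first $k-1$ queries do not fail is determined by $\pi_1,\dots,\pi_{k-1}$. On this event, so is the $k$-th query.

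Since $\pi_k$ is uniform and independent of $\pi_1,\dots,\pi_{k-1}$, Markov's inequality bounds the probability that the first failure occurs at query $k$ by $1/(N\delta_0)$. Summing over $k\le T+1\le n$ completes the proof. ∎
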